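# Rigidity of the Round Sphere for Dubins' Paths with Free Terminal Orientation

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the unit sphere, a shortest path with geodesic curvature at most $U$ from a given configuration to a given location is known to be of type $CG$, $CC$, or a degenerate form of these, provided $r=(1+U^2)^{-1/2}\le\frac{\sqrt3}{2}$. Here $C$ is a tight turn and $G$ is a geodesic arc. This paper asks which other surfaces share this structure, and gives two answers, each for one fixed value of $U$. First, on any smooth Riemannian two-sphere of non-constant curvature, and for any $U>0$, some locally optimal path turns after a geodesic arc without repeating a configuration. This never happens on a round sphere. The same criterion detects constant curvature on every closed oriented surface whose average Gaussian curvature exceeds $-U^2$. Second, for $r\le\frac{\sqrt3}{2}$, every metric of non-constant curvature sufficiently $C^\infty$-close to the unit sphere has boundary conditions for which no path of type $CG$ or $CC$, or even $CGC$ or $CCC$, is globally optimal.

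## I. Introduction

Planners for vehicles with a bounded turning rate rely on short lists of candidate paths. In the plane, Dubins [1] showed that three segments suffice to join two configurations optimally, and two suffice if the final heading is not prescribed [2]. The problem with a prescribed final heading was carried to surfaces of constant curvature in [3], and was studied further on the sphere in [4]–[6].

The problem with free terminal orientation on the unit sphere was posed by Kumar, Darbha, Manyam, Tran and Casbeer [7]. They obtained the list $CG$, $CC$ for turning radius $r\le\frac12$, and the range was extended to $r\le\frac{\sqrt3}{2}$ in [8]. A key step in [7], valid for every $r$, is that an optimal path never turns again once it has begun to follow a geodesic. Its proof uses a conserved quantity that is special to constant curvature. For variable curvature, Chitour and Sigalotti [9] proved that any two configurations on a closed surface can be joined.

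Tight turns have also been studied under the name of magnetic geodesics. Herreros [10] asked whether a surface must have constant curvature if all its curves of one fixed non-zero geodesic curvature are closed, and treated modifications of a constant curvature surface in a small region. Asselle and Benedetti [11] obtained constant curvature when these curves form a Zoll flow for a sequence of geodesic curvatures tending to infinity.

None of these works asks whether the structure found in [7] forces the surface to be round. The contributions of this paper are two such converses, each requiring only one value of the curvature bound $U$.

1. On a closed oriented surface with average curvature greater than $-U^2$, the rule "no turn after a geodesic" holds for all locally optimal paths that do not repeat a configuration if and only if the curvature is constant (Theorem 2). No convexity, pinching or smallness of the turning radius is assumed.
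2. For $r\le\frac{\sqrt3}{2}$, the list of [7], [8] misses the global optimum on every sufficiently small smooth perturbation of the unit sphere that has non-constant curvature. So does the three-segment list of [4] (Theorem 3).

The first proof follows the averaging strategy of Hopf [12] and Green [13]. It uses an integrality argument modeled on Weinstein's [14]; the quantity that appears there is the average magnetic curvature of [15]. The sharp inequality needed is the Blaschke–Santaló inequality, in the form given by Ni and Zhu [16]. Its connection with Hill's equation is classical (see [17]), and Bialy [18] used it for a rigidity theorem on outer billiards. The second proof controls nonlinear errors by interpolation, a device familiar from inverse problems [19].

## II. Problem Formulation

Let $M$ be a closed, connected, oriented surface with a smooth metric. Its Gaussian curvature is $K$, its area is $|M|$, its Euler characteristic is $\chi$, and its average curvature is $\bar K=2\pi\chi/|M|$. A configuration is a unit tangent vector $v\in SM$, with location $p(v)$. Let $X$, $W$, $V$ be the vector fields on $SM$ that transport $v$ forward, transport it to the left, and rotate it counterclockwise. Their dual forms $\alpha,\beta,\psi$ satisfy

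$$d\alpha=\psi\wedge\beta,\qquad d\beta=-\psi\wedge\alpha,\qquad d\psi=-K\,\alpha\wedge\beta. \tag{1}$$

For a fixed $U>0$, the problem is to minimize the length $s_f$ subject to

$$\frac{dv}{ds}=X+u_gV,\qquad |u_g|\le U,\qquad v(0)=v_0,\qquad p(v(s_f))=p_f. \tag{2}$$

Optimal paths exist by [9] and the Arzelà–Ascoli theorem. Segments with $u_g=U,-U,0$ are denoted by $L,R,G$, and $C$ stands for $L$ or $R$. Subscripts denote lengths. A path type is always understood to include its degenerate forms.

A path is *locally optimal* if no sufficiently $C^1$-close solution of (2) is shorter, and *strictly* so if all other such solutions are longer. It is *non-repeating* if $s\mapsto v(s)$ is injective. Every optimal path is locally optimal and non-repeating.

Pontryagin's minimum principle [20] applies to locally optimal paths. Let $A,-B,C$ be the values of the adjoint covector on $V,W,X$, as in [7]. Then

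$$A'=B,\qquad B'=-KA+u_gC,\qquad C'=-u_gB,\qquad H=e+C+u_gA\equiv0, \tag{3}$$

where $e\in\{0,1\}$ and $(e,A,B,C)$ never vanishes. Moreover, $u_g=-U\operatorname{sgn}A$ wherever $A\ne0$, and the free terminal orientation gives $A(s_f)=0$. Throughout, $q:=K+U^2$.

**Lemma 1.** *The following hold along a locally optimal path.*

1. *On a $G$ segment, $A=A'=0$ and $e=1$. Further, $A=0$ at every junction of segments of different types.*
2. *On a $C$ segment, $a=|A|$ is not identically zero, and $a''+qa=eU$.*
3. *A $C$ segment with $A=0$ at both ends has length at least $\pi/\sqrt{\max q}$.*

*Proof.* If $A$ vanishes on an interval, then (3) gives $B=0$, $C=-e$ and $u_ge=0$ there. Hence $e=1$ and $u_g=0$. The first two statements now follow from the sign rule for $u_g$ and from eliminating $C$ in (3). For the third, integration by parts gives $\int(qa^2-a'^2)=eU\int a\ge0$, and Wirtinger's inequality applies. ∎

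Let $\Theta_s$ be the geodesic flow, and let $\Phi_s$ be the flow of $Z=X+UV$, whose orbits are the left turns. Both preserve $\mathrm{vol}=\alpha\wedge\beta\wedge\psi$, which has total mass $2\pi|M|$. By (1), the vectors transported by $\Phi_s$ along an orbit are $\xi Z+yW+y'V$, where

$$y''+qy=0,\qquad \xi'=Uy. \tag{4}$$

Along the left turn from $v$, let $y_v$ solve $y''+qy=0$ with $y_v(0)=0$ and $y_v'(0)=1$. Let $a_v$ solve $a''+qa=U$ with $a_v(0)=a_v'(0)=0$. By Lemma 1, $a_v=|A|$ on a left turn that leaves a $G$ segment at $v$.

If $Y=(y_1,y_2)$ is a pair of solutions of $y''+qy=0$ with $\det(Y,Y')=1$, then

$$y_{\Phi_sv}(t-s)=\det(Y(s),Y(t)),\qquad a_v(t)=U\int_0^t\det(Y(s),Y(t))\,ds. \tag{5}$$

The polar angle of $Y$ increases strictly. Let $\tau(v)$ be the second positive zero of $y_v$, which is the time at which $Y$ completes one revolution. It is finite and smooth on an open set $\Omega\subset SM$. On $\Omega$, define

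$$I(v):=\int_0^{\tau(v)}y_v\,ds.$$

Any solutions of $a''+qa=U$ and $y''+qy=0$ satisfy

$$(a'y-ay')'=Uy. \tag{6}$$

In particular,

$$a_v(\tau)\,y_v'(\tau)=-UI(v),\qquad\text{where } y_v'(\tau)>0. \tag{7}$$

## III. Characterizing the Surfaces

The following two theorems are the main results of the paper.

**Theorem 2.** *Let $M$ be a closed, connected, oriented surface, and let $U>0$ satisfy $\bar K+U^2>0$; this is automatic for spheres and tori. The following are equivalent:*

*(i) $K$ is constant.*

*(ii) No locally optimal, non-repeating path contains a $G$ segment followed by a $C$ segment.*

**Theorem 3.** *Fix $U$ with $r=(1+U^2)^{-1/2}\le\frac{\sqrt3}{2}$. The unit round metric has a $C^\infty$-neighborhood in which every metric of non-constant curvature admits $v_0$ and $p_f$ for which no path of type $CGC$ or $CCC$ is optimal. In particular, no path of type $CG$ or $CC$ is optimal for these boundary conditions.*

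The assumption on $\bar K$ in Theorem 2 cannot be omitted. If $q\le0$ everywhere, then $a_v$ has no positive zero, so (ii) holds whether or not $K$ is constant.

### A. Locally optimal paths on a closed surface

In this subsection, $\bar K+U^2>0$ is assumed. The implication (i) ⇒ (ii) is the argument of [7]. For constant $q>0$, a turn that follows a $G$ segment has $|A|=\frac Uq(1-\cos\sqrt q\,s)$. The path can neither switch nor end before $s=2\pi/\sqrt q$, at which point the turn has closed up and a configuration is repeated.

For the converse, (ii) will be shown to force all tight turns to close up with the same length. The following sufficient conditions are used; they are proved in Appendix A.

**Lemma 4.** *Let $v\in SM$. For all small $\varepsilon>0$, the following hold for paths starting at $\Theta_{-\varepsilon}v$.*

1. *If $b$ is the first positive zero of $a_v$ and $y_v(b)\ne0$, then $G_\varepsilon L_b$ is strictly locally optimal.*
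2. *Suppose $\Phi_b$ commutes with the geodesic flow, and that $a_w>0$ on $(0,b)$ and $a_w(b)=a_w'(b)=0$ for every $w$. Then $G_\varepsilon L_bG_\varepsilon$ is locally optimal.*

Since $X$ and $Z$ are nowhere parallel, these paths are non-repeating for small $\varepsilon$ whenever $\Phi_sv\ne v$ for $0<s\le b$.

**Lemma 5.** *The set $\Omega$ is non-empty. For a dense set of $v\in\Omega$, one has $\Phi_sv\ne v$ for $0<s<\tau(v)$.*

*Proof.* Let $z(s)=\sin(\pi s/s_0)$. The average over $v$ of $\int_0^{s_0}(z'^2-q(\Phi_sv)z^2)\,ds$ equals $\frac{s_0}{2}(\pi^2/s_0^2-\bar K-U^2)$, which is negative for large $s_0$. Hence, for $v$ in a set of positive measure, every solution of $y''+qy=0$ vanishes somewhere in $[0,s_0]$. By Poincaré recurrence, some orbit returns to this set at arbitrarily large times. Such an orbit lies in $\Omega$.

Next, parametrize the configurations at one location by an angle $\theta$. Consider a solution of $\Phi_sv_\theta=v_\theta$ with $0<s<\tau(v_\theta)$. In a chart, the partial derivatives of $\Phi_sv_\theta-v_\theta$ at this solution are

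$$Z\qquad\text{and}\qquad \xi Z+y_v(s)W+(y_v'(s)-1)V.$$

They are independent, because $y_v'<0$ at the only zero of $y_v$ in $(0,\tau)$. The solutions $(s,\theta)$ are therefore isolated, and each location has at most countably many exceptional configurations. ∎

**Lemma 6.** *If (ii) holds, then $I\equiv0$ on $\Omega$.*

*Proof.* Suppose $I(v)\neq0$. The turn $L_\tau$ from $v$, traversed backward, is a right turn whose normalized solution is $-y_v(\tau-s)/y_v'(\tau)$. Its integral has the sign opposite to that of $I(v)$. After reversing the orientation of $M$ if necessary, it can therefore be assumed that $I(v)>0$. By continuity, $v$ can also be taken in the dense set of Lemma 5.

By (7), $a_v(\tau)<0$. Thus $a_v$ has a first positive zero $b<\tau$. If $y_v(b)=0$, then $y_v>0$ on $(0,b)$, whereas (6) gives $\int_0^by_v=0$. Hence $y_v(b)\ne0$, and the first path of Lemma 4 contradicts (ii). ∎

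**Lemma 7.** *If (ii) holds, then $\tau$ equals a constant $T$ on all of $SM$, and $\Phi_T$ is the identity.*

*Proof.* Fix $v\in\Omega$, and put $t(s)=s+\tau(\Phi_sv)$ for $s$ near zero. Then $Y(t(s))=\kappa(s)Y(s)$ with $\kappa>0$. Differentiating this relation and using $\det(Y,Y')=1$ gives $t'=\kappa^2$. By (5) and Lemma 6,

$$\int_s^{t(s)}Y=m(s)Y(s)$$

for a scalar function $m$. Differentiation yields $(\kappa^3-1)Y=m'Y+mY'$. Since $Y$ and $Y'$ are independent, $m\equiv0$, and then $\kappa\equiv1$. Therefore,

$$Y(\tau)=Y(0),\qquad Y'(\tau)=Y'(0),\qquad \int_0^\tau Y=0. \tag{8}$$

By (4) and (8), the map $E(v)=\Phi_{\tau(v)}v$ satisfies

$$E^*\alpha=\alpha+d\tau,\qquad E^*\beta=\beta,\qquad E^*\psi=\psi+U\,d\tau.$$

Pulling back the first two equations of (1) gives $d\tau\wedge\beta=0$ and $d\tau\wedge(\psi-U\alpha)=0$. Hence $d\tau=0$. A non-empty level set $\{\tau=T\}$ is thus open. It is also closed, since the angle swept by $Y$ in time $T$ is continuous in $v$. So $\tau\equiv T$ on $SM$. The map $\Phi_T$ preserves $\alpha,\beta,\psi$, and consequently commutes with the geodesic flow.

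It is claimed that the second part of Lemma 4 applies with $b=T$. By (5) and (8), $a_w(T)=a_w'(T)=0$ for every $w$, and

$$a_w(t)=U\int_0^t\det(Y(s),Y(t))\,ds=U\int_t^T\det(Y(t),Y(s))\,ds.$$

The first integrand is positive if $Y$ has made at most half a revolution by time $t$, and the second is positive otherwise. Hence $a_w>0$ on $(0,T)$, as claimed.

If $\Phi_T$ were not the identity, Lemma 5 would provide $v$ with $\Phi_sv\ne v$ for all $0<s\le T$. The second path of Lemma 4 would then contradict (ii). ∎

The common length $T$ will now be bounded from both sides.

**Lemma 8.** *If $\Phi_T$ is the identity for some $T>0$, then $T^2(\bar K+U^2)\ge4\pi^2$.*

*Proof.* Let $\gamma$ be an orbit, traversed for time $T$. If a one-form $\lambda$ satisfies $\iota_Zd\lambda=0$, then $\int_\gamma\lambda$ is independent of the orbit, by Stokes' theorem. Averaging over $SM$ gives

$$\int_\gamma\lambda=T\cdot\big(\text{mean of }\lambda(Z)\big). \tag{9}$$

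For any one-form $\zeta$ on $M$, the function $(p^*\zeta)(Z)$ is odd in $v$ and has mean zero.

Suppose $\chi=0$. The angle $\vartheta$ from a global unit vector field to $v$ satisfies $d\vartheta=\psi+p^*\zeta$ for some $\zeta$. Applying (9) to $d\vartheta$ shows that $UT$ is a positive multiple of $2\pi$, as required.

Suppose $\chi\ne0$. Applying (9) to closed forms pulled back from $M$ shows that $p\circ\gamma$ is null-homologous. The kernel of $H_1(SM;\mathbb Z)\to H_1(M;\mathbb Z)$ has order $|\chi|$. Thus $|\chi|\gamma$ bounds a compact oriented surface $\Sigma$ mapped smoothly into $SM$.

Put $\omega=\iota_Z\mathrm{vol}=\beta\wedge\psi+U\alpha\wedge\beta$. The map $(s,w)\mapsto\Phi_sw$ from $(\mathbb R/T\mathbb Z)\times\Sigma$ to $SM$ sends the boundary into the curve $\gamma$, whose complement is connected. It therefore has an integer degree, and so

$$T\int_\Sigma\omega\in2\pi|M|\,\mathbb Z.$$

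Choose $\zeta$ such that $d\zeta$ is $K-\bar K$ times the area form, and let $\lambda=\bar K\alpha+U(\psi+p^*\zeta)$. By (1), $d\lambda=-\bar K\omega$. Then (9) and Stokes' theorem give

$$|\chi|\,T^2(\bar K+U^2)=-\bar K\,T\int_\Sigma\omega\in4\pi^2\chi\,\mathbb Z.$$

Hence $T^2(\bar K+U^2)$ is a positive integer multiple of $4\pi^2$. ∎

The opposite bound rests on the following result.

**Lemma 9** (Theorem 1 in [16]). *Let $h\in H^1(S^1)$ be positive, with $\int_0^{2\pi}h^{-3}e^{i\varphi}d\varphi=0$. Then*

$$\int_0^{2\pi}h^{-2}\,d\varphi\,\int_0^{2\pi}(h^2-h_\varphi^2)\,d\varphi\le4\pi^2.$$

*Equality holds exactly when $h^2$ is a positive definite quadratic form in $(\cos\varphi,\sin\varphi)$.*

**Lemma 10.** *If $\tau\equiv T$ and $\Phi_T$ is the identity, then $K$ is constant.*

*Proof.* By (4), along each orbit $Y$ is $T$-periodic and $\int_0^TY=0$. It makes one revolution per period, so it can be written as $Y=h(\varphi)^{-1}e^{i\varphi}$ with $h$ positive and $2\pi$-periodic. The equations $\det(Y,Y')=1$ and $Y''+qY=0$ become

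$$ds=h^{-2}d\varphi,\qquad q=h^3(h+h_{\varphi\varphi}).$$

The condition $\int_0^TY\,ds=0$ is exactly the hypothesis of Lemma 9, whose conclusion reads $T\int_0^Tq\,ds\le4\pi^2$. The average of the left side over $SM$ is $T^2(\bar K+U^2)$. By Lemma 8 and continuity, equality holds on every orbit. In the equality case, $h^3(h+h_{\varphi\varphi})$ is the determinant of the quadratic form, which is a constant. Hence $q\equiv4\pi^2/T^2$. ∎

Lemmas 7 and 10 complete the proof of Theorem 2.

### B. Optimal paths near the round sphere

For global optimality, paths that loop to the left must be compared with paths that loop to the right. The comparison starts from Theorem 3 in [8], which extends the theorem of [7]: on the unit sphere with $r\le\frac{\sqrt3}{2}$, every optimal path is of type $CG$ or $CC$.

**Lemma 11.** *On the unit sphere with $r\le\frac{\sqrt3}{2}$, an admissible path of length in $(0,2\pi r]$ that returns to its initial location is a full tight circle.*

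*Proof.* Very short paths cannot return, so a shortest returning path exists. Each proper tail of any such path is optimal. Hence the path is of type $CG$ or $CC$. The circles carrying two consecutive segments meet only at their junction, so the first segment must already be a full circle. Since $r<1$, the shortest returning paths are exactly the two tight circles, of length $2\pi r$. ∎

Suppose Theorem 3 is false. Then there are metrics $g_n$ of non-constant curvature, converging smoothly to the round metric $g_0$, with the following property:

**(P)** For all $v_0$ and $p_f$, some optimal path is of type $CGC$ or $CCC$.

By uniformization, it can be assumed that $g_n=e^{2\phi_n}g_0$ with $\phi_n\to0$ smoothly. Möbius maps change $\phi_n$, to first order, by arbitrary spherical harmonics of degree one, and rescaling adds a constant. By the implicit function theorem, it can also be assumed that $\phi_n$ has no components of degree zero or one. The rescaling replaces $U$ by $U_n\to U$.

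The index $n$ is dropped from now on, also from $U$ and $r$, and subsequences are taken freely. Define

$$\eta=\|\phi\|_{L^2}>0,\qquad \mu=\eta^{11/10},\qquad T_0=2\pi r,\qquad k=-(\Delta+2)\phi,$$

where $\Delta$ is the round Laplacian. Then $\|k\|_{L^2}\ge4\eta$.

The symbol $O^*(\eta^t)$ denotes a quantity that is $O(\eta^{t'})$ for every $t'<t$, uniformly in the configuration. By Sobolev interpolation, every $C^m$ norm of $\phi$ is $O^*(\eta)$. The unit tangent bundles are identified by rescaling vectors. Over bounded times, the flows then differ from the round ones by $O^*(\eta)$ in every $C^m$ norm, and $K=1+k+O^*(\eta^2)$.

Let $\nu_v$ be a short geodesic through $p(v)$ perpendicular to $v$. The left turn from $v$ crosses $\nu_v$ again at an arc length $\ell(v)$ near $T_0$, at a signed distance $\delta(v)$ to the left of $p(v)$. Let $\ell^*,\delta^*,I^*$ be the corresponding quantities for right turns, with $\delta^*$ measured to the right, and put $D=\ell-\ell^*$. The functions $\ell-T_0$, $\tau-T_0$, $\delta$, $I$ and their right-turn counterparts are $O^*(\eta)$ in every $C^m$ norm.

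Finally, let $\gamma_v$ be the left circle from $v$ on the round sphere, and define

$$F(v)=\int_0^{2\pi}k(\gamma_v(r\varphi))\,\sin\varphi\,(1-\cos\varphi)\,d\varphi.$$

**Lemma 12.** *Up to errors $O^*(\eta^2)$,*

$$I(v)=-r^4F(v),\qquad I^*(v)=-I(-v),\qquad \ell^*(v)=\ell(-v), \tag{10}$$

$$XD=U^2(I-I^*),\qquad VD=-U(I+I^*)-(\delta+\delta^*). \tag{11}$$

*Proof.* Multiplying $y_v''+r^{-2}y_v=-(K-1)y_v$ by $1-\cos(s/r)$ and integrating over $[0,T_0]$ gives

$$\int_0^{T_0}y_v\,ds=-r^2\int_0^{T_0}(K-1)\,y_v\,(1-\cos(s/r))\,ds.$$

Since $y_v=r\sin(s/r)+O^*(\eta)$, the first relation follows. The right turn from $v$ is the left turn from $-v$ run backward, and the weight in $F$ is odd. This gives the second relation.

In a chart, write $\Phi_{T_0}=\mathrm{id}+\Xi$, so that $\Phi_{-T_0}=\mathrm{id}-\Xi+O^*(\eta^2)$. Then both $\ell(w)$ and $\ell^*(-w)$ equal $T_0-\alpha(\Xi(w))+O^*(\eta^2)$, which is the third relation.

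For (11), the condition that the turn ends on $\nu_v$ is differentiated, omitting errors $O^*(\eta^2)$. At the crossing, $y_v(\ell)=O^*(\eta)$, and the turn is perpendicular to $\nu_v$ up to an angle $O^*(\eta)$. When $v$ moves along $X=Z-UV$, the geodesic $\nu_v$ advances with speed $1$, and by (4) the endpoint advances with speed $X\ell+1-U^2I$. When $v$ moves along $V$, the two speeds are $-\delta$ and $V\ell+UI$. Thus

$$X\ell=U^2I,\qquad V\ell=-UI-\delta.$$

By reflection, $X\ell^*=U^2I^*$ and $V\ell^*=UI^*+\delta^*$. Subtraction gives (11). ∎

The relation $X\ell=U^2I$ explains the next lemma. When $I<0$, a left loop becomes shorter if it is postponed, and the listed path types cannot exploit this.

**Lemma 13.** *Fix $c>0$. Suppose $I(v)\le-c\mu$ and that one of the following holds at $v$:*

*(a) $\ell^*-\ell\ge c\,\eta^{5/4}$;*

*(b) $\ell^*\ge\ell$, $\ I^*\le-c\mu$, and $\delta+\delta^*\ge c\mu$.*

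*Then, for large $n$, no path of type $CGC$ or $CCC$ from $v$ to $p_f=p(\Phi_{\ell-\eta^2}v)$ is optimal.*

*Proof.* Suppose such a path is optimal along a subsequence. Its length satisfies $s_f\le\ell-\eta^2$.

Near $p(v)$, let $x$ be the signed distance from $\nu_v$, positive ahead, and let $\theta$ be the angle from $\nabla x$ to the heading. Then

$$x'=\cos\theta,\qquad \theta'=u_g+O(|x\theta|),\qquad x(p_f)=-\eta^2(1+o(1)). \tag{12}$$

Since $x(p_f)<0$, the length $s_f$ is bounded away from zero. By Lemma 11, a subsequence of the paths converges to a full tight circle. Its direction, left or right, is called the *main* direction. All segments that are not turns in the main direction have length $o(1)$.

By Lemma 1, every turn other than the first segment has length bounded below, and so has the main direction. Three forms remain:

- **Form 1:** the path ends with a $G$ segment followed by a main turn.
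- **Form 2:** an opposite turn of length $\sigma\ge0$ is followed by a main turn.
- **Form 3:** a main turn is followed by a $G$ segment of length $\sigma>0$.

Let the last main turn start at the configuration $w$ and have length $b$. It is claimed that

$$b=T_0+O^*(\eta^{1/2}),\qquad s_f-b=O^*(\eta^{1/2}). \tag{13}$$

In Form 1, $|A|=Ur^2(1-\cos(s/r))+O^*(\eta)$ on the last turn, and $A$ vanishes at its end. This gives the estimate for $b$. Hence $p(w)$ is within $O^*(\eta^{1/2})$ of $p_f$, and (12) bounds the length of the initial part.

In Form 2, let $d(\sigma)$ be the signed distance from $p_f$ to the returning part of the main turn, positive outside the turn. On the round sphere, with $p(v)$ in place of $p_f$, this distance is $U\sigma^2+O(\sigma^3)$. The two functions differ by $O^*(\eta)$ in $C^1$. Therefore,

$$0=d(\sigma)=d(0)+U\sigma^2(1+o(1))+\sigma\,O^*(\eta). \tag{14}$$

Since $d(0)=O^*(\eta)$, it follows that $\sigma=O^*(\eta^{1/2})$.

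In Form 3, the tangent segment ends at distance $\frac U2\sigma^2(1+o(1))$ from the returning part of the turn. This again gives $\sigma=O^*(\eta^{1/2})$. In Forms 2 and 3, $b=T_0+O(\sigma)+O^*(\eta)$, so (13) is proved.

*Case 1: the main direction is left.* By (13), $I(w)=I(v)+O^*(\eta^{3/2})\le-c\mu/2$.

In Form 1, (7) gives $a_w(\tau)\ge Uc\mu/4$. Also, $a_w'(\tau)=O^*(\eta)$ and $a_w''\ge U/2$ between $\tau$ and $b$. Hence $a_w(b)\ge Uc\mu/4-O^*(\eta^2)>0$, contradicting $A(s_f)=0$.

Form 3 is impossible, because $p_f$ lies on the returning part of the turn itself.

In Form 2, $d(0)=0$. So (14) improves to $\sigma=O^*(\eta)$, and $b=T_0+O^*(\eta)$. Extend the turn slightly backward from $w$, and choose $s_1=O^*(\eta)$ with $s_1+\tau(\Phi_{s_1}w)=b$. Let $y$ solve $y''+qy=0$ with $y(s_1)=0$ and $y'(s_1)=1$. If $e=0$, then $a=|A|$ is a non-zero multiple of $y$. This is impossible, since $y$ changes sign in $(0,b)$.

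Thus $e=1$, and $a=a_0-\kappa y$, where $a_0''+qa_0=U$ and $a_0(b)=a_0'(b)=0$. Here $\kappa\ge0$, since $a'(b)\le0$ and $y'(b)>0$. By (6), $a_0(s_1)=UI(\Phi_{s_1}w)$, and comparison with the round sphere gives $a_0'(s_1)=O^*(\eta)$. At $s=\max(s_1,0)$ one has $y\ge0$, and hence

$$a(s)\le a_0(s)=UI(v)+O^*(\eta^2)<0.$$

This contradicts $a\ge0$.

*Case 2: the main direction is right, and (a) holds.* Follow the right turn from $w$ for length $\ell^*(w)$. The resulting displacement has size $O^*(\eta)$ and is perpendicular to $w$, so $x$ changes by $O^*(\eta^{3/2})$. The actual path differs from this turn by pieces of length $O^*(\eta^{1/2})$, on which $x'=1-O^*(\eta)$. Therefore,

$$s_f-x(p_f)=\ell^*(w)+O^*(\eta^{3/2})=\ell^*(v)+O^*(\eta^{3/2}).$$

By (a), $s_f>\ell$, a contradiction.

*Case 3: the main direction is right, and (b) holds.* Form 1 is excluded as in Case 1, because $I^*\le-c\mu$. The point $p_f$ lies outside the returning part of the right turn from $v$, at distance

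$$d(0)=\delta+\delta^*+O^*(\eta^2)\ge c\mu/2.$$

Hence the right side of (14) is positive, which excludes Form 2.

In Form 3, $\frac U2\sigma^2(1+o(1))=d(0)$. Thus $\sigma$ is at least a constant multiple of $\eta^{11/20}$. Compare the $G$ segment with the continuation of the right turn up to $\nu_v$. By (12), that continuation has length $\sigma(1+o(1))$, and it arrives with $\theta=O^*(\eta)=o(\sigma)$. At the junction, therefore, $\theta=U\sigma(1+o(1))$.

The quantity $s-x$ has derivative $1-\cos\theta$. It increases by $(\frac12+o(1))U^2\sigma^3$ along the $G$ segment, and by $(\frac16+o(1))U^2\sigma^3$ along the continued turn. Hence

$$s_f-x(p_f)=\ell^*+\left(\tfrac13+o(1)\right)U^2\sigma^3.$$

Since $\eta^2=o(\sigma^3)$, this gives $s_f>\ell^*\ge\ell$, a contradiction. ∎

**Lemma 14.** *Property (P) implies $F(v)F(-v)=O^*(\eta^{21/10})$.*

*Proof.* By (10), it suffices to show that $\min(|I|,|I^*|)<\mu$ everywhere for large $n$. Suppose instead that both are at least $\mu$ at some $v$. On the ball $\mathcal B$ of radius $\eta^{1/8}$ about $v$, both vary by $O^*(\eta^{9/8})=o(\mu)$.

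Two symmetries are available. Reversing the orientation of the sphere exchanges starred and unstarred quantities. Reversing the orientation and also replacing each configuration by its negative preserves $\ell,\ell^*$ and changes the signs of $I,I^*$, up to $O^*(\eta^2)$, by (10).

If $|D|\ge\eta^{5/4}$ at some point of $\mathcal B$, these symmetries arrange that $D<0$ and $I<0$ there. Condition (a) of Lemma 13 then holds.

Otherwise, arrange that $I(v)<0$, with $|D|\le2\eta^{5/4}$ on $\mathcal B$. The second derivatives of $D$ are $O^*(\eta)$, so Taylor's formula gives $dD(v)=O^*(\eta^{9/8})=o(\mu)$. By (11), at $v$,

$$I^*=I+o(\mu),\qquad \delta+\delta^*=-2UI+o(\mu).$$

After reversing the orientation if necessary, $\ell^*\ge\ell$, and condition (b) holds. In both cases, Lemma 13 contradicts (P). ∎

It remains to show that $F(v)$ and $F(-v)$ cannot have nearly disjoint supports.

**Lemma 15.** *The estimate $F(v)F(-v)=O^*(\eta^{21/10})$ is impossible.*

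*Proof.* Suppose the estimate holds. It is first claimed that

$$(\mathcal D_1F)(v)\,(\mathcal D_2F)(-v)=O^*(\eta^{41/20}) \tag{15}$$

for differential operators $\mathcal D_1,\mathcal D_2$ with bounded coefficients and order at most a fixed $N\ge1$.

Choose $h$ with $h^{4N}=\eta^{1/10}$. On a coordinate ball of radius $h$ about $v$, the functions $F$ and $F(-\,\cdot)$ differ by $O^*(\eta^{11/10})$ from their Taylor polynomials of degree $4N-1$. The product of these polynomials is therefore $O^*(\eta^{21/10})$. For polynomials of bounded degree on a ball, the product of the supremum norms is at most a constant times the supremum norm of the product. Differentiating both polynomials costs a factor $O(h^{-2N})=O(\eta^{-1/20})$, which proves (15).

Let $\rho=\arcsin r$, and let $\mathbf c(v)$ be the center of $\gamma_v$, at distance $\rho$ from $p(v)$. Expand $k=\sum_{l\ge2}k_l$ in spherical harmonics. Put $\lambda_l=l(l+1)$ and $f_l(t)=\mathcal P_l(\cos t)$, where $\mathcal P_l$ is the Legendre polynomial. It is shown in Appendix B that

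$$\sum_l\lambda_lf_l(\rho)\,k_l(\mathbf c(v))\qquad\text{and}\qquad\sum_lf_l'(\rho)\,k_l(\mathbf c(v)) \tag{16}$$

are obtained from $F$ by differential operators that depend smoothly on $\rho$. Define

$$\Lambda_l=\big(\lambda_lf_l(\rho)^2-f_l'(\rho)^2\big)f_l(2\rho)+2f_l(\rho)f_l'(\rho)f_l'(2\rho).$$

With $m=l+\frac12$ and $b_l(t)=\sqrt{2/(\pi m\sin t)}$, Laplace's asymptotic formulas are

$$f_l(t)=b_l(t)\left[\cos\left(mt-\tfrac\pi4\right)+O(l^{-1})\right],\qquad f_l'(t)=-m\,b_l(t)\left[\sin\left(mt-\tfrac\pi4\right)+O(l^{-1})\right],$$

locally uniformly on $(0,\pi)$. The oscillating phases cancel in $\Lambda_l$, leaving

$$\Lambda_l=m^2\,b_l(\rho)^2\,b_l(2\rho)\left[\cos\tfrac\pi4+O(l^{-1})\right].$$

Hence there is an $l_0\ge1$, independent of $n$, such that $\Lambda_l\ge1$ for $l\ge l_0$. Let $\Pi_l=\prod_{j=0}^{l_0-1}(\lambda_l-\lambda_j)$, and set

$$P=\sum_l\Pi_lf_l(\rho)k_l,\qquad Q=\sum_l\Pi_lf_l'(\rho)k_l.$$

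These arise from the functions in (16) by applying polynomials in $\Delta$. The points $\mathbf c=\mathbf c(v)$ and $\mathbf c^*=\mathbf c(-v)$ are at distance $2\rho$. Let $\partial$ denote the derivative at $\mathbf c^*$ in the direction away from $\mathbf c$. By (15),

$$-\Delta P(\mathbf c)\,P(\mathbf c^*)-Q(\mathbf c)\,Q(\mathbf c^*)+2P(\mathbf c)\,\partial Q(\mathbf c^*)=O^*(\eta^{41/20}).$$

The mean of $k_l$ on the circle of radius $t$ about $\mathbf c$ is $f_l(t)k_l(\mathbf c)$. Integrating the last estimate over $v$ therefore gives

$$\sum_{l\ge l_0}\Pi_l^2\Lambda_l\|k_l\|_{L^2}^2=O^*(\eta^{41/20})=o(\|k\|_{L^2}^2).$$

Consequently, a subsequence of $k/\|k\|_{L^2}$ converges in $L^2$ to a non-zero finite sum of spherical harmonics of degree at least two. The map $k\mapsto F$ is bounded in $L^2$, so the function $F_\infty$ associated with this limit satisfies $F_\infty(v)F_\infty(-v)\equiv0$. As $F_\infty$ is real analytic, it vanishes identically. By (16), $f_l$ and $f_l'$ then vanish together at the limiting value of $\rho$ for some $l\ge2$. This is impossible for a non-zero solution of Legendre's equation. ∎

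Lemmas 14 and 15 show that (P) cannot hold, and Theorem 3 is proved.

## IV. Results and Conclusions

Three consequences of the preceding section are recorded here.

*Ellipsoids.* By Theorem 2, for every $U>0$, every ellipsoid other than a sphere has a locally optimal, non-repeating path that turns after a geodesic arc. By Theorem 3, for fixed $r\le\frac{\sqrt3}{2}$, the list $CG$, $CC$ misses the global optimum on every such ellipsoid close enough to the unit sphere.

*Prescribed terminal orientation.* Take an optimal path for the boundary conditions of Theorem 3, and prescribe its final configuration. Every $CGC$ or $CCC$ path to that configuration is longer. Thus the list obtained in [4] for $r\le\frac12$ also fails under every sufficiently small smooth perturbation that makes the curvature non-constant.

*Closed tight turns.* On the two-sphere, the question of Herreros [10] has a positive answer if the closed curves are also assumed to have equal lengths. The corresponding statement for $U=0$ is false, because of Zoll's surfaces.

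**Corollary 16.** *Let $U>0$. If all curves of geodesic curvature $U$ on a smooth Riemannian two-sphere are periodic with the same least period in arc length, then the sphere is round.*

*Proof.* Let $T$ be the period. The flow $\Phi$ is a free circle action. Its orbit space is a closed oriented surface with finite fundamental group, and hence a sphere. Suppose $Y$ makes $j$ revolutions in time $T$. Send each $v$ to the tangent ray of the orbit space spanned by the image of $V(v)$. By (5), this is a $j$-sheeted covering between two unit tangent bundles of spheres. Both have fundamental group of order two, so $j=1$. Hence $\tau\equiv T$, and Lemma 10 applies. ∎

In this paper, the absence of a turn after a geodesic arc was shown to characterize constant curvature, for locally optimal non-repeating paths on closed oriented surfaces with $\bar K+U^2>0$. For globally optimal paths, the converse was proved only in a neighborhood of the round sphere, and the proof does not give the size of that neighborhood. Whether a sphere far from round can have only $CG$ and $CC$ global optima, for some fixed $U$, is left open.

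## Appendix

### A. Proof of Lemma 4

Let $\Gamma$ be the path in question, and suppose the assertion fails. Then admissible paths $\tilde\Gamma_n$ with the same boundary conditions converge to $\Gamma$ in $C^1$. In the first case of the lemma, they differ from $\Gamma$ and are not longer. In the second case, they are shorter.

Reference paths $\Gamma_n$ and a number $s_1\in(0,b]$ with $y_v(s_1)\ne0$ are chosen as follows. In the first case, $\Gamma_n=\Gamma$ and $s_1=b$. In the second case, $s_1$ is a small positive number independent of $\varepsilon$. The paths $G_{\varepsilon+c}L_bG_{\varepsilon-c}$ all have the same length and boundary conditions. Since $X=Z-UV$, varying $c$ moves the point at arc length $s_1$ on the turn with normal velocity $-Uy_v(s_1)\ne0$. Hence, for some $c_n\to0$, this point lies on the corresponding part of $\tilde\Gamma_n$. Let $\Gamma_n$ be the path with $c=c_n$.

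Parametrize $\Gamma_n$ so that its turn occupies $[0,b]$. In Fermi coordinates along $\Gamma_n$, the metric is $J^2ds^2+dy^2$, where

$$J=1-u_gy-\tfrac12Ky^2+O(y^3).$$

The path $\tilde\Gamma_n$ is the graph of a function $y_n\not\equiv0$ that vanishes at both ends and at $s_1$, and tends to zero in the Lipschitz norm. Its angle with $\partial_s$ is $\theta_n=\arctan(y_n'/J)$. On $[0,b]$, the upper bound on its geodesic curvature reads

$$m_n:=U\sqrt{J^2+y_n'^2}+J_y-\theta_n'\ge0. \tag{17}$$

Let $a=a_w$ on $[0,b]$, where $w$ is the initial configuration of the turn, and let $a=0$ elsewhere. Integration by parts shows that the length of $\tilde\Gamma_n$ is

$$\int a\,m_n\,ds+\int\left[(1-Ua)\sqrt{J^2+y_n'^2}-aJ_y-a'\arctan\frac{y_n'}{J}\right]ds.$$

Expand the bracket in $(y_n,y_n')$. The constant term is $1$. The linear term vanishes on the $G$ segments. On the turn, it equals $(qa-U)y_n-a'y_n'=-(a'y_n)'$. This integrates to zero, because $a'(0)=0$ and either $y_n(b)=0$ or $a'(b)=0$.

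The quadratic term defines a form $\mathcal Q_n$, in which $y'^2$ has coefficient $\frac12(1-Ua)$. On the $G$ segments, its integrand is $\frac12(y'^2-Ky^2)$. Prolong the $G$ segments slightly and extend $y_n$ by zero, so that all functions have a common domain. The coefficients of $\mathcal Q_n$ converge uniformly to those of the form $\mathcal Q$ of $\Gamma$. With $N_n=\|y_n\|_{H^1}$, the comparison of lengths gives

$$\int a\,m_n\,ds+\mathcal Q(y_n)\le o(N_n^2). \tag{18}$$

Along a subsequence, $z_n=y_n/N_n$ converges to some $z$, weakly in $H^1$ and uniformly. By (18), $\int a\,m_n=O(N_n^2)$. Thus $m_n/N_n\to0$ in $L^1_{\rm loc}(0,b)$. Expanding (17) gives

$$\theta_n'=-qy_n-m_n+O(y_n^2+y_n'^2),$$

so $\theta_n'/N_n\to-qz$ in $L^1_{\rm loc}(0,b)$. Also, $\theta_n/N_n-z_n'\to0$ in $L^2$. It follows that $z_n'\to z'$ in $L^2_{\rm loc}(0,b)$, and that $z''+qz=0$ on $(0,b)$.

Outside a compact subinterval of $(0,b)$, one has $1-Ua\ge\frac12$. Lower semicontinuity and (18) therefore give $\mathcal Q(z)\le0$. Moreover, $z\ne0$, since otherwise $\liminf\mathcal Q(z_n)\ge\frac14$.

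Finally, $z(s_1)=0$ and $y_v(s_1)\ne0$, so the restriction of $z$ to $[0,b]$ is determined linearly by $z(0)$. The turn thus contributes at least $-c_0z(0)^2$ to $\mathcal Q(z)$, with $c_0$ independent of $\varepsilon$. Since $z$ vanishes at the outer end of each $G$ segment,

$$z(0)^2\le\varepsilon\int_Gz'^2,\qquad \int_Gz^2\le\varepsilon^2\int_Gz'^2,$$

where the integrals are over the $G$ segments. For small $\varepsilon$, it follows that $\mathcal Q(z)\ge\frac14\int_Gz'^2$. Hence $z$ vanishes on the $G$ segments, and then on the turn. This contradicts $z\ne0$. ∎

### B. Derivation of the operators for (16)

All objects here refer to the round sphere. Use polar coordinates $(t,\varphi)$ about $\mathbf c(v)$, with $p(v)$ at $\varphi=0$. Let $\hat k_j(v)$ be the $j$-th Fourier coefficient of $k$ on the circle $t=\rho$.

Since $\sin\varphi\,(1-\cos\varphi)=\sin\varphi-\frac12\sin2\varphi$, the function $F$ is a combination of $\hat k_{\pm1}$ and $\hat k_{\pm2}$ with non-zero coefficients. These satisfy $Z\hat k_j=(ij/r)\hat k_j$. Hence each of them is a polynomial in $Z$ applied to $F$.

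Sending $v$ to the unit vector at $\mathbf c(v)$ that points toward $p(v)$ is a diffeomorphism of the unit tangent bundle. Let $\partial_\pm$ be the pullbacks of the ladder operators $\frac12(X\mp iW)$ under this map.

Suppose $k$ is a harmonic of degree $l\ge j\ge1$. Its $j$-th Fourier coefficient on the circle of radius $t$ is a multiple of $\sin^jt\;\mathcal P_l^{(j)}(\cos t)$. By Taylor's formula, this coefficient equals $t^j\partial_+^j(k\circ\mathbf c)/j!+O(t^{j+1})$, which determines the multiple. The standard identities

$$\mathcal P_l^{(j)}(1)=\frac{(l+j)!}{2^j\,j!\,(l-j)!},\qquad \partial_-^j\partial_+^j(k\circ\mathbf c)=\left(-\tfrac14\right)^j\frac{(l+j)!}{(l-j)!}\,k\circ\mathbf c$$

then give

$$\partial_-^j\hat k_j=\left(-\tfrac12\right)^j\sin^j\rho\;\mathcal P_l^{(j)}(\cos\rho)\;k\circ\mathbf c.$$

By the chain rule and Legendre's equation,

$$\sin\rho\;\mathcal P_l'(\cos\rho)=-f_l'(\rho),\qquad \sin^2\rho\;\mathcal P_l''(\cos\rho)=-\lambda_lf_l(\rho)-2\cot\rho\,f_l'(\rho).$$

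Summing over $l$, the two functions in (16) are $-4\partial_-^2\hat k_2-4\cot\rho\,\partial_-\hat k_1$ and $2\partial_-\hat k_1$, respectively.
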